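# Complete constraint-based difference graph discovery with hidden confounders and changing noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A difference graph records which direct causal effects differ between two environments. We study its discovery in linear structural causal models with hidden confounders, where the noise and the confounding may also change at an unknown set of variables. We first give a necessary and sufficient graphical criterion for the invariance of a regression coefficient. It holds with hidden variables, feedback and edge reversals. We then introduce LDiffFCI, an FCI-style algorithm based on equality tests. Under a shared causal ordering and a faithfulness assumption, it returns the exact identified set of the change in every direct effect. This set is always zero, one explicit difference of regression coefficients, or the whole real line. Finally, among models in which no variable is confounded with its own parent, the changed edges into every variable with stable noise variance are generically identifiable, even without a shared ordering.

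## 1 Introduction

Many studies compare two populations in order to learn which causal effects differ between them. Such studies rarely measure every common cause, and the unmeasured causes need not behave alike in the two populations.

Consider a treatment $x$ that acts on an outcome $y$ through a biomarker $z$, and suppose that unrecorded frailty affects all three. If the effect of $x$ on $z$ differs between two hospitals, the coefficient of $x$ in a regression of $y$ generally differs too, with or without adjustment for $z$. A method that deletes an edge only when it finds equal coefficients then reports a changed edge between $x$ and $y$, although there is no such edge. Yet the change in $x\to z$ can be computed exactly when the confounding is stable. One would like to tell these two situations apart from the data.

Bystrova and Devijver (2026) call for an analogue of d-separation for equalities of regression coefficients, and propose one for unconfounded models. They leave two problems open: a counterpart of the FCI algorithm for hidden variables, and the removal of the shared causal ordering. We address all three questions.

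1. **Exact diff-separation (Theorem 1).** We characterize when a regression coefficient is invariant between any two linear models. The earlier criterion turns out to be neither sufficient nor necessary.
2. **A complete algorithm (Theorem 2, the main result).** Without knowing the graph, the confounding or where the noise changes, LDiffFCI returns the identified set of every change in a direct effect. Whenever it does not return a single value, we construct faithful models with exactly the observed covariances in which the change equals any prescribed number.
3. **No shared ordering (Theorem 3).** Among bow-free models, the changed edges into every variable with stable noise variance are generically identifiable, with their orientations.

The main idea is to attach an auxiliary vertex to each *cause* whose effects may change. If a regression has the same residual variance in both environments, then equality of the coefficient of $x$ is an ordinary separation statement about the vertex attached to $x$. There are enough such regressions to learn the Markov equivalence class of the enlarged graph.

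Section 2 discusses related work and Section 3 fixes notation. Section 4 studies equalities of regression coefficients, Section 5 gives the identification results, and Section 6 treats testing. Section 7 concludes. Proofs are in the appendix.

## 2 Related work

Wang et al. (2018) introduced DCI, which learns a difference graph from invariances of regression coefficients and residual variances. Related tests appear in Ghassami et al. (2017). Later methods use differences of precision matrices (Ghoshal et al., 2019; Malik et al., 2024), nonlinear additive noise models (Chen et al., 2023), or PC-style orientation rules (Bystrova and Devijver, 2026; Ruer et al., 2026). Their recovery theorems assume causal sufficiency. Wang et al. remark that their proofs extend to invariant latent variables, but Example 2 below shows that even the skeleton is then not identifiable in general. Assaad (2024) studies identification when the difference graph is given.

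With hidden variables, one can add context vertices to the graph and apply FCI (Spirtes et al., 2000; Mooij et al., 2020; Jaber et al., 2020), or estimate intervention targets directly (Varici et al., 2022). These methods locate changed *mechanisms*, but do not determine which edges into a mechanism changed or by how much. Our auxiliary vertices adapt this device. Other work exploits direct effects that are assumed to be invariant (Peters et al., 2016; Rothenhäusler et al., 2015; Borriero et al., 2026). It is also known that least squares can estimate an interaction coefficient consistently although the main effect is confounded (Bun and Harrison, 2019). This is the simplest instance of our identification formula.

We rely on the theory of ancestral graphs (Richardson and Spirtes, 2002; Zhang, 2008a,b). Theorem 3 combines the equations of Brito and Pearl (2002) with a restriction to small subgraphs, an idea that Nowzohour et al. (2017) used for a single environment.

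## 3 Preliminaries over difference graphs

### 3.1 Underlying linear SCMs

A linear structural causal model (SCM) on a set $V$ of $p\ge2$ variables is
$$X=BX+\varepsilon,\qquad \operatorname{Cov}(\varepsilon)=\Omega,$$
where $\varepsilon$ is centered, $\Omega$ is positive definite, $B$ has zero diagonal and $I-B$ is invertible. We write $T=(I-B)^{-1}$ and $\Sigma=T\Omega T^\top$. The mixed graph of the model has $u\to v$ when $B_{vu}\ne0$. It has $u\leftrightarrow v$ when $u\neq v$ and $\Omega_{uv}\ne0$, which represents hidden confounding. Every vertex is its own ancestor, and a set is *ancestral* if it contains its ancestors.

A walk is *connecting given* $Z$ if its interior colliders lie in $\operatorname{An}(Z)$ and its interior non-colliders lie outside $Z$. We write $i\sim j\mid Z$ if $i,j\notin Z$ and a connecting walk, possibly of length zero, joins them. Otherwise we write $i\perp j\mid Z$. This is the usual m-separation. The symbol $\tilde v$ denotes a new vertex whose only edge is $\tilde v\to v$.

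### 3.2 Difference graph over two populations

Environment $e\in\{1,2\}$ has parameters $(B^e,\Omega^e)$, graph $\mathcal G^e$ and covariance $\Sigma^e$. Let $\mathcal G=\mathcal G^1\cup\mathcal G^2$ and $\Delta=B^2-B^1$. The *difference graph* $\mathcal D$ contains $u\to v$ when $\Delta_{vu}\ne0$.

For $y\notin S$, let $\beta^e_{y|S}\in\mathbb R^V$ be the coefficient vector of the regression of $X_y$ on $X_S$ in environment $e$, with zeros outside $S$. Let $\sigma^e_{y|S}$ be its residual variance.

A *pattern* fixes $\mathcal G^1$ and $\mathcal G^2$ and declares each coefficient, noise covariance and noise variance to be *shared* or *changed*. Changed parameters vary separately in the two environments. An edge present in only one graph is changed. "Almost all" refers to Lebesgue measure on the parameters of a pattern.

### 3.3 Ancestral graphs

A path is *inducing* if each interior vertex is a collider and an ancestor of an endpoint. The maximal ancestral graph (MAG) of an acyclic mixed graph joins the pairs linked by an inducing path. The edge is $i\to j$ if $i$ is an ancestor of $j$, and $i\leftrightarrow j$ if neither is an ancestor of the other.

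The partial ancestral graph (PAG) shows the edge marks common to all MAGs with the same separations, and circles elsewhere. An asterisk stands for any mark. An edge is *into* $v$ if it has an arrowhead at $v$. A vertex is a *possible ancestor* of $y$ if some path from it to $y$ has no arrowhead pointing backwards.

An edge $v\to y$ of a MAG or PAG is *visible* (Zhang, 2008b) if there is a path
$$u\mathrel{*\!\!\to}c_1\leftrightarrow\cdots\leftrightarrow c_m=v,\qquad m\ge1, \tag{1}$$
with $u$ not adjacent to $y$ and $c_i\to y$ for all $i$. We say that $v$ has an *exposed edge to* $y$ in a PAG if they are joined by an edge that is neither into $v$ nor a visible edge $v\to y$.

## 4 Difference graphs and conditional equalities

### 4.1 Exact diff-separation

Assign two *ends* to each parameter.

| Parameter | Ends |
|---|---|
| coefficient of $u\to v$ | $u$ and $\tilde v$ |
| covariance on $u\leftrightarrow v$ | $\tilde u$ and $\tilde v$ |
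| noise variance of $v$ | $\tilde v$ and $\tilde v$ |

**Definition 1 (Diff-separation).** A set $Z\subseteq V\setminus\{x,y\}$ *diff-separates $x$ from $y$* if neither $\mathcal G^1$ nor $\mathcal G^2$ has a changed parameter whose ends can be named $i,j$ so that, in that graph,
$$i\sim x\mid Z\qquad\text{and}\qquad j\sim y\mid Z\cup\{x\}.$$

**Theorem 1.** *Fix any pattern, with cycles and edge reversals allowed, and let $S=Z\cup\{x\}$. If $Z$ diff-separates $x$ from $y$, then $\beta^1_{y|S}(x)=\beta^2_{y|S}(x)$ for all parameter values. Otherwise the two coefficients differ for almost all parameter values.*

Vertices outside $S\cup\{y\}$ need not be observed, so the theorem also covers changes in hidden mechanisms.

**Example 1.** For $Z=\emptyset$, Bystrova and Devijver (2026) require a path to be blocked if it contains a changed edge, or if one of its interior vertices has an ancestor that receives a changed edge.

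Take $y\to x\leftarrow w$ with unit noise variances and coefficients $b$ and $c$, where only the coefficient $c$ of $w\to x$ changes. Their criterion holds, but $\beta_{y|x}(x)=b/(1+b^2+c^2)$ changes. Now take $x\to z\to y$ together with $w\to u\to z$, where only $w\to u$ changes. Their criterion fails, but $\beta_{y|x}(x)=B_{yz}B_{zx}$ is invariant. Definition 1 decides both cases correctly.

### 4.2 Equalities as ordinary separations

From here through Section 5.1 we make the usual ordering assumption.

**Assumption 1 (Shared ordering).** The graph $\mathcal G$ has no directed cycle.

Let $W\subseteq V$ be a set such that $\Omega^1_{uv}=\Omega^2_{uv}$ for all $u,v\notin W$. Noise variances and covariances that involve $W$ may change arbitrarily. The set $W$ is unknown and may be all of $V$.

**Definition 2 (Augmented graph).** The graph $\mathcal H$ consists of $\mathcal G$ and one new vertex $F_x$ for each $x\in V$. It has $F_x\to v$ whenever $x\to v\in\mathcal D$ or $v\in W$. We call the new vertices *roots*.

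We write $F_x\perp y\mid S$ for separation in $\mathcal H$ given $S$ and all other roots. Equivalently, $\tilde v\perp y\mid S$ in $\mathcal G$ for every child $v$ of $F_x$.

**Lemma 1.** *Let $y\notin S$, and suppose that $F_u\perp y\mid S$ for every $u\in V\setminus S$. Then there is a vector $\gamma$, vanishing on $W$, such that the residual of $X_y$ on $X_S$ equals $\gamma^\top\varepsilon^e$ in both environments. In particular $\sigma^1_{y|S}=\sigma^2_{y|S}$. Moreover, $\beta^1_{y|S}(x)=\beta^2_{y|S}(x)$ whenever $F_x\perp y\mid S$.*

### 4.3 Faithfulness assumption

**Assumption 2 (Diff-faithfulness).** For some set $W$ as above, and all $y$ and $S\subseteq V\setminus\{y\}$:

(a) If $x\in S$ and $\beta^1_{y|S}(x)=\beta^2_{y|S}(x)=0$, then $x\perp y\mid S\setminus\{x\}$ in $\mathcal G$.

(b) If $\sigma^1_{y|S}=\sigma^2_{y|S}$, then $F_x\perp y\mid S$ for every $x\in V$ with $\beta^1_{y|S}(x)=\beta^2_{y|S}(x)$.

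Part (a) is ordinary faithfulness, and part (b) is the converse of Lemma 1. We call a pair of SCMs *faithful* if it satisfies Assumptions 1 and 2. This is the typical case when one environment arises from the other by modifying or deleting edges and perturbing noise terms.

**Proposition 1.** *Consider a pattern with $\mathcal G^1$ acyclic and $\mathcal G^2\subseteq\mathcal G^1$, in which every changed noise covariance involves a vertex with changed noise variance. Almost all its parameter values give a faithful pair.*

## 5 Constraint-based approach for discovering the difference graph

### 5.1 The LDiffFCI algorithm

**Algorithm 1 (LDiffFCI).** The input is $(\Sigma^1,\Sigma^2)$.

1. On $V\cup\{F_x:x\in V\}$, join all pairs except pairs of roots. Record the empty set as separating any two roots.
2. For every $y\in V$ and $S\subseteq V\setminus\{y\}$:
   - For each $x\in S$ with $\beta^1_{y|S}(x)=\beta^2_{y|S}(x)=0$, delete the edge between $x$ and $y$. Its separating set consists of $S\setminus\{x\}$ and all roots.
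   - If $\sigma^1_{y|S}=\sigma^2_{y|S}$, then for each $x\in V$ with $\beta^1_{y|S}(x)=\beta^2_{y|S}(x)$, delete the edge between $F_x$ and $y$. Its separating set consists of $S$ and the other roots.
3. Apply the FCI orientation rules without selection bias (Zhang, 2008a). Call the result $\mathcal P$.
4. For each ordered pair $x\ne y$, put $a=x$ if $F_y$ is adjacent to $y$, and $a=F_x$ otherwise. Use the first rule that applies.
   - **Zero.** If $a$ and $y$ are not adjacent, or their edge is into $a$, output $\{0\}$.
   - **Undetermined.** If some $v\in V$ has an exposed edge to $y$, and either $v=a$ or $v$ is joined to $a$ by an edge not into $a$, output $\mathbb R$.
   - **Identified.** Output $\{\beta^2_{y|S}(x)-\beta^1_{y|S}(x)\}$, where $S$ is the set of possible ancestors of $y$ in $V\setminus\{y\}$.

Although the roots are not observed, the tests determine the whole equivalence class of $\mathcal H$.

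**Lemma 2.** *For a faithful pair, $\mathcal P$ is the PAG of $\mathcal H$.*

The *identified set* of $\Delta_{yx}$ is the set of its values over all faithful pairs with covariances $\Sigma^1$ and $\Sigma^2$. The graphs, the ordering and $W$ may all vary among these pairs.

**Theorem 2 (Soundness and completeness).** *Let $(\Sigma^1,\Sigma^2)$ come from a faithful pair. For all $x\ne y$, the output of LDiffFCI equals the identified set of $\Delta_{yx}$. If the last rule applies with $a=F_x$, the value is nonzero.*

With Gaussian noise the covariances determine the distributions. Under these assumptions no method, constraint-based or otherwise, can therefore say more about $\Delta_{yx}$.

**Example 2.** Let $x\to z\to y$, with both edges changed, all three pairs confounded and $W=\emptyset$. In either environment alone, FCI returns a complete graph with no orientation. In $\mathcal P$, each of $F_x$ and $x$ has an edge $\circ\!\!\to$ into $z$. Each of $F_x$, $F_z$, $x$ and $z$ has such an edge into $y$. LDiffFCI returns
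$$\Delta_{zx}=\beta^2_{z|x}(x)-\beta^1_{z|x}(x),\qquad \Delta_{yz}=\beta^2_{y|xz}(z)-\beta^1_{y|xz}(z).$$
It reports $\Delta_{yx}$ as undetermined and the three reverse changes as zero. Thus both true changes are oriented and quantified, while the data cannot exclude a change in $x\to y$.

Assumption 2 draws no conclusion from equal nonzero coefficients when the residual variances differ. For stable noise this loses nothing. Call a pair *fully faithful* if it is faithful with $W=\emptyset$ and every equality of regression coefficients corresponds to a diff-separation, computed in $\mathcal G$ with changed edges $\mathcal D$. By Theorem 1 and Proposition 1, almost all pairs with a common acyclic graph and stable noise are fully faithful.

**Corollary 1.** *If the true pair is fully faithful, Theorem 2 also holds with the identified set taken over fully faithful pairs only.*

### 5.2 Removing the shared ordering

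A *bow* is a pair of vertices joined by both a directed and a bidirected edge. A *bow-free explanation* of $(\Sigma^1,\Sigma^2)$ is a pair of SCMs with these covariances, each with an acyclic graph without bows. The two graphs need not share an ordering, and the confounding may change. No faithfulness is required of an explanation.

**Theorem 3.** *Fix a pattern in which each of $\mathcal G^1$ and $\mathcal G^2$ is acyclic and bow-free. For almost all parameter values, the following holds for every $y$. Let $\mathcal E_y$ be the set of bow-free explanations that give $y$ the same noise variance in both environments. Then $\mathcal E_y\neq\emptyset$ if and only if $\Omega^1_{yy}=\Omega^2_{yy}$, and in that case*
$$\operatorname{Pa}_{\mathcal D}(y)=\bigcap_{\mathcal E_y}\operatorname{Pa}_{\mathcal D'}(y),$$
*where $\mathcal D'$ is the difference graph of the explanation.*

In particular, if all noise variances are stable, then $\mathcal D$ is the unique smallest difference graph among bow-free explanations with stable variances.

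## 6 Testing conditional equalities

LDiffFCI uses at most $p2^{p-1}$ regressions per environment. Each test asks whether a smooth function of $(\Sigma^1,\Sigma^2)$ vanishes. Suppose that we have at least $n$ independent observations from each environment, with finite fourth moments. The plug-in estimate of each function then has error $O_P(n^{-1/2})$.

Declare a function zero when its estimate is below $n^{-1/4}$ in absolute value. For a fixed faithful pair, all tests are then correct with probability tending to one. Hence $\mathcal P$ is recovered consistently, and every identified change is estimated at rate $n^{-1/2}$.

## 7 Conclusion

Invariance of a regression coefficient has an exact graphical description in every pair of linear SCMs. For regressions with invariant residual variance, it reduces to ordinary separation in an augmented graph. This yields a complete FCI-style algorithm for changes in direct effects.

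Some questions remain. When the noise changes, assumptions stronger than Assumption 2 can shrink the identified sets, and we have not characterized the result. Algorithm 1 makes exponentially many tests. Theorem 3 establishes identifiability but gives no efficient algorithm.

---

# Supplementary Material

## A Published results used

**(F1)** In linear SCMs on a mixed graph, possibly cyclic, the partial covariance of $X_i$ and $X_j$ given $X_Z$ vanishes for all parameters if and only if $i\perp j\mid Z$ (Spirtes et al., 1998; Koster, 1999).

**(F2)** An acyclic mixed graph and its MAG have the same separations and ancestor relations. Vertices $i,j$ that are not adjacent in the MAG are separated by $\operatorname{An}(\{i,j\})\setminus\{i,j\}$ (Richardson and Spirtes, 2002, Section 4).

**(F3)** In an acyclic mixed graph, suppose that $i,j\notin Z$ are joined by a walk whose interior vertices are all colliders in $\operatorname{An}(Z\cup\{i,j\})$. Then $i\sim j\mid Z$ (Richardson, 2003, Theorem 1).

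**(F4)** A positive definite matrix whose partial covariances vanish for all separations of a MAG is the covariance of a linear SCM on that MAG (Richardson and Spirtes, 2002, Theorem 8.14). In this SCM, the noise of each vertex is its residual on its proper ancestors.

**(F5)** Given the skeleton of a MAG and a separating set for each nonadjacent pair, the FCI rules return its PAG. The edges of a PAG have the forms $\to$, $\leftrightarrow$, $\circ\!\!\to$ and $\circ\!\!-\!\!\circ$. If $i\mathrel{*\!\!\to}j\mathrel{\circ\!\!-\!\!\circ}k$, then $i\mathrel{*\!\!\to}k$. If moreover $i\to j$, then the edge between $i$ and $k$ is not into $i$ (Zhang, 2008a, including Lemma A.1).

**(F6)** If a PAG contains $j\mathrel{*\!\!\to}i$, then $i$ is not a possible ancestor of $j$ (Maathuis and Colombo, 2015, Lemma 7.5).

**(F7)** Call a MAG represented by a PAG *canonical* if it is obtained by replacing each $\circ\!\!\to$ by $\to$ and each $\circ\!\!-\!\!\circ$ by a directed edge. For every $v$ there is a canonical MAG in which each exposed edge from $v$ to a vertex $y$ is an invisible edge $v\to y$ (Zhang, 2008a, Theorem 2; Perković et al., 2018, Lemmas 43 and 48).

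## B Proofs for Section 4

Write $\mathbf e_v$ for the coordinate vectors. The *residual vector* of $y$ on $S$ is $g=\mathbf e_y-\beta_{y|S}$. Put $c_u=\Sigma\mathbf e_u$ and $c_{\tilde v}=T\mathbf e_v$. For an end $i$ of either kind, as a rational function of the parameters,
$$g^\top c_i\not\equiv0\iff i\sim y\mid S. \tag{2}$$
For $i=u$ this is (F1). For $i=\tilde v$, add an independent variable $\tilde v$ to the equation of $v$, with coefficient $\lambda$. Its coefficient in the regression of $y$ on $S\cup\{\tilde v\}$ is $\lambda g^\top T\mathbf e_v$, so (F1) applies again.

### Proof of Theorem 1

Work first in one environment, and put $r=\beta_{y|S}(x)$. Let $K$ be $\Sigma_{SS}^{-1}$ padded with zeros. Then $g=\mathbf e_y-K\Sigma\mathbf e_y$, and $h=K\mathbf e_x$ is a positive multiple of the residual vector of $x$ on $Z$. Differentiating the normal equations gives $dr=h^\top(d\Sigma)g$.

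For a parameter with ends $i,j$, the derivative of $\Sigma$ is $c_ic_j^\top+c_jc_i^\top$, halved in the case of a variance. Up to this factor, the derivative of $r$ is
$$\Phi=(h^\top c_i)(g^\top c_j)+(h^\top c_j)(g^\top c_i). \tag{3}$$

We claim that $\Phi\equiv0$ only if both products vanish identically. This is clear for a variance. For an edge, write $i=\tilde v$ and $j\in\{u,\tilde u\}$. Suppose that $\Phi\equiv0$ while the products are nonzero, so that all four factors are nonzero.

Put $t=T\mathbf e_v$, and let a prime denote $\partial/\partial\Omega_{vv}$. Then
$$t'=0,\qquad h'=-(h^\top t)Kt,\qquad g'=-(g^\top t)Kt,\qquad c_j'=\mu t,$$
where $\mu=T_{uv}$ if $j=u$ and $\mu=0$ if $j=\tilde u$. With $m=\mu-t^\top Kc_j$, this gives
$$\Phi'=-(t^\top Kt)\,\Phi+2m\,(h^\top t)(g^\top t).$$
Hence $m\equiv0$. Also $v\in\operatorname{An}(S)$, because $h$ is supported on $S$ and $h^\top t\not\equiv0$. There are two cases.

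- If $j=u$, then $u\notin S$ because $g^\top c_u\not\equiv0$. The walk $\tilde v\to v\leftarrow u$ is therefore connecting given $S$. But $m=(\mathbf e_u-K\Sigma\mathbf e_u)^\top t$, which is then nonzero by (2).
- If $j=\tilde u$, then $u\in\operatorname{An}(S)$ as well, so $\tilde v\to v\leftrightarrow u\leftarrow\tilde u$ is connecting given $S$. Add $\tilde u$ and $\tilde v$ as independent variables in a Gaussian model. The off-diagonal entry of their precision matrix given $X_S$ is $-m$ times their two edge coefficients. So $m\not\equiv0$ by (F1).

Both cases are contradictory, which proves the claim.

By (2) and (3), diff-separation therefore holds exactly when neither $r^1$ nor $r^2$ depends on a changed parameter. If one of them does, then $r^1-r^2$ is a nonzero rational function, and its zero set is null.

If neither does, both are rational functions of the shared parameters. Set all changed edge parameters to zero and all changed variances to one. The two models then coincide, and they are valid on an open set of shared parameters. Hence $r^1\equiv r^2$. ∎

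### Proof of Lemma 1

Let $g$ be the residual vector in environment 1. Put $\gamma=(T^1)^\top g$ and $c=\Sigma^1g=T^1\Omega^1\gamma$. By (2), $\gamma_v\ne0$ implies $\tilde v\sim y\mid S$ in $\mathcal G$, and $c_u\ne0$ implies $u\sim y\mid S$ in $\mathcal G$. Since $F_y\perp y\mid S$, the vector $\gamma$ vanishes on $W$.

Define
$$\bar g=(I-B^2)^\top\gamma=g-\Delta^\top\gamma.$$
The entry $(\Delta^\top\gamma)_u=\sum_v\Delta_{vu}\gamma_v$ is zero whenever $F_u\perp y\mid S$. In particular, $\bar g$ and $g$ agree outside $S$. All assertions follow if $\bar g$ is the residual vector in environment 2, that is, if $\Sigma^2\bar g$ vanishes on $S$.

From $(I-B^2)c=\Omega^1\gamma-\Delta c$ we get
$$\Sigma^2\bar g=T^2\Omega^2\gamma=c+T^2\big[\Delta c+(\Omega^2-\Omega^1)\gamma\big].$$
As $c_S=0$, it suffices to show that the bracket vanishes at every $v\in\operatorname{An}(S)$.

If $\Delta_{vu}c_u\ne0$, then $u\notin S$ and a connecting walk joins $u$ to $y$. Prefixing $F_u\to v\leftarrow u$ contradicts $F_u\perp y\mid S$.

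If $(\Omega^2-\Omega^1)_{vu}\gamma_u\ne0$, then $u\notin W$. So $v\in W$, and $v\leftrightarrow u$ is in $\mathcal G$. Take a connecting walk from $\tilde u$ to $y$ that does not return to $\tilde u$, and replace its first edge by $F_y\to v\leftrightarrow u$. This contradicts $F_y\perp y\mid S$. ∎

### Proof of Proposition 1

Let $W$ be the set of vertices with changed variance. Part (a) follows from (F1) in $\mathcal G^1=\mathcal G$.

For (b), after discarding a null set we need only consider regressions with $\sigma^1_{y|S}\equiv\sigma^2_{y|S}$. Then $\sigma^1_{y|S}$ depends on no changed parameter. Since $d\sigma=g^\top(d\Sigma)g$, (2) shows that no changed parameter has both ends connected to $y$ given $S$. In particular, $\tilde w\perp y\mid S$ for all $w\in W$.

Suppose that $F_x\perp y\mid S$ fails. Then $\tilde v\sim y\mid S$ for some changed edge $x\to v$. If $x\notin S$, replacing $\tilde v$ by $x$ gives $x\sim y\mid S$, so both ends of this edge are connected to $y$. Thus $x\in S$. Now $S\setminus\{x\}$ does not diff-separate $x$ from $y$. By Theorem 1, the coefficients of $x$ differ almost everywhere. ∎

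## C Proofs for Section 5.1

A root is never a collider and has no proper ancestor. Adding roots to a separating set therefore preserves the separation.

### Proof of Lemma 2

Any two roots are separated by the empty set. By Assumption 2, every set recorded in Step 2 is a separating set. By (F5), it remains to show that Step 2 deletes every edge absent from the MAG of $\mathcal H$. For two vertices of $V$, this follows from (F1) and (F2).

Suppose that $F_x$ and $y$ are not adjacent in the MAG, and let $S=\operatorname{An}_{\mathcal G}(y)\setminus\{y\}$. By (F2), $F_x\perp y\mid S$. Hence $\tilde w\perp y\mid S$ for all $w\in W$.

If $u\notin S$ and $u\to v\in\mathcal D$, then $v\notin\operatorname{An}(y)$. Thus $\tilde v\perp y\mid S$, since a connecting walk that starts into $v$ would force $v\in\operatorname{An}(S\cup\{y\})$. Therefore $F_u\perp y\mid S$ for all $u\notin S$. By Lemma 1, the edge between $F_x$ and $y$ is deleted. ∎

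### Two graphical lemmas

Let $\mathcal M_0$ be the MAG of $\mathcal H$. Let $W^*=\{y: F_y\text{ is adjacent to }y\text{ in }\mathcal P\}$, and note that $W\subseteq W^*$.

**Lemma 3.** *Every edge between a root and a vertex $y$ is into $y$ in $\mathcal P$. In $\mathcal M_0$ and in every canonical MAG:*

1. *every edge at a root is directed out of it;*
2. *every root is a parent of every vertex of $W^*$;*
3. *if $F_x\to y$ and $y\notin W^*$, then $x\to y$.*

*Moreover, $W=\emptyset$ implies $W^*=\emptyset$.*

*Proof.* By acyclicity, an inducing path from $F_x$ to $y$ has the form $F_x\to v\leftrightarrow\cdots\leftrightarrow y$, possibly with $v=y$, and all its vertices are ancestors of $y$. This gives (1) for $\mathcal M_0$.

If $x=y$, acyclicity forces $v\in W$. If $v\in W$, the same path can start at any root. This gives (2) for $\mathcal M_0$, and the last assertion. If $y\notin W^*$, then $v\notin W$, so $x\to v\in\mathcal D$. The walk $x\to v\leftrightarrow\cdots\leftrightarrow y$ then contains an inducing path, which gives (3) for $\mathcal M_0$.

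None of these edges is into its source in $\mathcal P$. It remains to show that each is into $y$ in $\mathcal P$, since canonical MAGs then orient them as $\mathcal M_0$ does.

If $y\in W^*$, then $y$ is an unshielded collider between any two roots. If $x,y\notin W^*$, then $F_x\to y\leftarrow x$ is an unshielded collider. Finally, let $x\in W^*$ and $y\notin W^*$. The triple $F_y\to x\to y$ is an unshielded non-collider whose first edge is into $x$ in $\mathcal P$, so $x\to y$ in $\mathcal P$. Since also $F_x\mathrel{*\!\!\to}x$ in $\mathcal P$, no MAG in the class has $y\to F_x$. ∎

The next lemma is a variant of Lemma 10 of Zhang (2008b).

**Lemma 4.** *Let $v\to y$ be invisible in a MAG $\mathcal M$. Then every parent of $v$ is a parent of $y$. Form $\mathcal M^+$ by adding $v\leftrightarrow y$, and $w\leftrightarrow y$ for every $w\leftrightarrow v$. Then $\mathcal M^+$ has the same separations as $\mathcal M$.*

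*Proof.* Consider a path $c_0\mathrel{*\!\!\to}c_1\leftrightarrow\cdots\leftrightarrow c_k=v$ in $\mathcal M$ that avoids $y$. We claim that either $c_0\mathrel{*\!\!\to}y$, or $c_j\leftrightarrow y$ for some $1\le j<k$.

Suppose that $c_{j+1},\dots,c_k$ are parents of $y$. Invisibility makes $c_j$ adjacent to $y$. The edge is not $y\to c_j$, because $c_{j+1}$ would then be an ancestor of $c_j$. So it is $c_j\to y$ or $c_j\leftrightarrow y$, and the claim follows by downward induction. Taking $k=1$ shows that parents of $v$ are parents of $y$.

The graphs $\mathcal M^+$ and $\mathcal M$ have the same ancestor relations. By (F2), it suffices to turn each inducing path of $\mathcal M^+$ into one of $\mathcal M$ with the same endpoints. Replace each new edge $w\leftrightarrow y$ with $w\neq v$ by $w\leftrightarrow v\leftrightarrow y$, and cut out repetitions. Since $v$ is an ancestor of $y$, the result is an inducing path. Its only possible new edge is $v\leftrightarrow y$.

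If this edge occurs, read the path so that $v$ precedes $y$. If $v$ is the first vertex, use $v\to y$ instead. Otherwise, apply the claim to the segment ending at $v$ and take the resulting shortcut to $y$. ∎

### Proof of Theorem 2: soundness

Take any faithful pair with the given covariances. By Lemma 2, its augmented graph $\mathcal H$ has PAG $\mathcal P$.

If $\Delta_{yx}\ne0$, then $\mathcal H$ contains both $x\to y$ and $F_x\to y$. So $a\to y$ in $\mathcal M_0$, and the first rule is sound. Now suppose that the third rule applies.

**Step 1: the regression set.** The edge between $a$ and $y$ is into $y$. For $a=F_x$ this is Lemma 3. For $a=x$ the edge is neither into $x$ nor exposed, so it is $x\to y$.

There is no edge $y\mathrel{\circ\!\!-\!\!\circ}w$. Otherwise (F5) would give an edge $a\mathrel{*\!\!\to}w$ that is not into $a$, and the second rule would apply with $v=w$.

Let $U$ be the set of possible ancestors of $y$ in $\mathcal P$, including $y$. It is ancestral in $\mathcal H$ and in every MAG represented by $\mathcal P$. By (F6), every edge between $y$ and a vertex $w\in U$ is $w\to y$ or $w\mathrel{\circ\!\!\to}y$. Hence $y$ has no child in $U$, and $S=(U\cap V)\setminus\{y\}$ is ancestral in $\mathcal G$. It contains $x$, by Lemma 3 when $a=F_x$. Fix a canonical MAG $\mathcal M$. In it, every neighbor of $y$ in $U$ is a parent of $y$.

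**Step 2: the vertices confounded with $y$.** Let $C\subseteq S$ be the set of vertices joined to $y$ by a bidirected path of $\mathcal H$ inside $U$. Each $w\in C$ is connected to $y$ given $U\setminus\{w,y\}$. A corresponding connecting path in $\mathcal M$ stays in the ancestral set $U$, so it enters $y$ from a parent. That parent cannot be an interior vertex, since it would be a conditioned non-collider. Thus every vertex of $C$ is a parent of $y$ in $\mathcal M$.

We claim that $C$ contains neither $a$ nor a child of $a$ in $\mathcal H$. Suppose that $v\in C$ is such a vertex. Its edge to $y$ in $\mathcal P$ is not into $v$. It is not exposed, because the second rule does not apply. So it is visible, through a path of the form (1).

The set $Z=\operatorname{An}_{\mathcal M}(\{u,y\})\setminus\{u,y\}$ separates $u$ from $y$, and it contains $C$ and all the $c_i$. Replace each edge of (1) by an inducing path of $\mathcal H$. An inducing path is into each endpoint that is not an ancestor of the other, so the $c_i$ remain colliders. Append the bidirected path from $v$ to $y$. Every interior vertex of the resulting walk is a collider in $\operatorname{An}_{\mathcal H}(Z\cup\{u,y\})$. This contradicts (F3) and proves the claim.

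**Step 3: the value.** Since $S$ is ancestral, $X^e_S$ and $\varepsilon^e_S$ span the same space. The noise terms of $C\cup\{y\}$ are uncorrelated with those of $S\setminus C$. The projection of $\varepsilon_y^e$ on this space is therefore $\sum_{w\in C}\eta^e_w\varepsilon^e_w$, where $\eta^e$ depends only on the block of $\Omega^e$ indexed by $C\cup\{y\}$. Substituting the structural equations gives
$$\beta^e_{y|S}(x)=B^e_{yx}+\sum_{w\in C}\eta^e_w\big(\mathbf 1_{\{w=x\}}-B^e_{wx}\big). \tag{4}$$

If $a=x$, the claim makes the sum zero. If $a=F_x$, then $y\notin W$, and the claim shows that $C\cap W=\emptyset$ and $B^1_{wx}=B^2_{wx}$ for all $w\in C$. The sum is then the same in both environments. In either case,
$$\Delta_{yx}=\beta^2_{y|S}(x)-\beta^1_{y|S}(x).$$
When $a=F_x$, the residual variances also agree. As $F_x$ is adjacent to $y$, Assumption 2(b) shows that the value is nonzero.

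### Proof of Theorem 2: completeness

The identified set is nonempty, so soundness settles the first and third rules. Suppose that the second rule applies through $v$, where we choose $v=a$ if possible. By (F7), take a canonical MAG $\mathcal M$ in which $v\to y$ is invisible.

**Step 1: a pair of SCMs on $\mathcal M$.** The induced subgraph $\mathcal M_V$ is a MAG. By Lemma 3(1), its separations are those of $\mathcal M$ given all roots, which are those of $\mathcal G$. By (F1) and (F4), each $\Sigma^e$ is the covariance of an SCM $(\bar B^e,\bar\Omega^e)$ on $\mathcal M_V$. Its equation for $z$ is the regression of $z$ on $S_z=\operatorname{An}_{\mathcal M_V}(z)\setminus\{z\}$. Let $\bar\varepsilon^e$ be its noise, and put $\bar\Delta=\bar B^2-\bar B^1$.

Let $z\notin W^*$. By (F2), $F_u\perp z\mid S_z$ unless $F_u\to z$ in $\mathcal M$. By Lemma 3(3), this separation holds for every $u\notin S_z$. So Lemma 1 applies to this regression in the original pair. It gives $\bar\varepsilon^e_z=\gamma_z^\top\varepsilon^e$, with $\gamma_z$ vanishing on $W$. Hence $\bar\Omega^1$ and $\bar\Omega^2$ agree on the block indexed by $V\setminus W^*$. Lemma 1 and Assumption 2(b) also give
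$$\bar\Delta_{zu}\ne0\iff F_u\to z\text{ in }\mathcal M\qquad(z\notin W^*). \tag{5}$$
With $W^*$ in the role of $W$, the augmented graph of the new pair is a subgraph of $\mathcal M$, by (5) and Lemma 3(2).

**Step 2: moving the coefficient.** In environment $e$, subtract $\kappa_e$ times the equation of $v$ from the equation of $y$. The covariance $\Sigma^e$ is unchanged. The coefficients and noise of $y$ become
$$\bar B^e_{yu}+\kappa_e\big(\mathbf 1_{\{u=v\}}-\bar B^e_{vu}\big)\quad(u\in V),\qquad \bar\varepsilon^e_y-\kappa_e\bar\varepsilon^e_v. \tag{6}$$

*Case $a=F_x$.* Here $y\notin W^*$, and $F_x\to v$ in $\mathcal M$. Also $v\notin W^*$, since otherwise $F_y\to v$, and Lemma 4 would give $F_y\to y$. Take $\kappa_1=\kappa_2=\kappa$. The noise covariances still agree outside $W^*$. The change in $x\to y$ becomes $\bar\Delta_{yx}-\kappa\bar\Delta_{vx}$, which takes every real value by (5). If (6) creates a change in an edge $u\to y$, then $F_u\to v$ in $\mathcal M$, and so $F_u\to y$ in $\mathcal M$ by Lemma 4.

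*Case $a=x$.* Here $y\in W^*$, so the equation and noise of $y$ may change freely. We first show that $v=x$ or $x\to v$ in $\mathcal M$.

If not, then $\mathcal P$ has $x\mathrel{\circ\!\!-\!\!\circ}v$ and $\mathcal M$ has $v\to x$. By the choice of $v$, the edge $x\to y$ is visible in $\mathcal P$. Let $c$ precede $x$ on a path that witnesses this. By (F5), $c\mathrel{*\!\!\to}v$. If $c$ is the first vertex of the path, then $v\to y$ is visible in $\mathcal M$. Otherwise $c\leftrightarrow x$, which excludes $c\to v\to x$, so $c\leftrightarrow v$ in $\mathcal M$. Replacing $x$ by $v$ on the path, or stopping at $v$ if it already occurs, again makes $v\to y$ visible. Both alternatives contradict the choice of $\mathcal M$.

Consequently $\mathbf 1_{\{x=v\}}-\bar B^e_{vx}\ne0$ for at least one $e$. This is immediate if $v=x$, and follows from Assumption 2(a) if $x\to v$. Vary $\kappa_e$ in that environment and set the other to zero. By (6), the change in $x\to y$ takes every real value.

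**Step 3: faithfulness.** In both cases, Lemma 4 shows that the augmented graph of the resulting pair is a subgraph of $\mathcal M^+$. It is therefore acyclic and has every separation of $\mathcal H$. The hypotheses in Assumption 2 depend only on $(\Sigma^1,\Sigma^2)$, and its conclusions are separations. So the new pair is faithful, and the identified set is $\mathbb R$. ∎

### Proof of Corollary 1

Soundness is inherited. Since $W=\emptyset$, Lemma 3 gives $W^*=\emptyset$, so the pairs just constructed have stable noise.

With stable noise, $Z$ diff-separates $x$ from $y$ exactly when both of the following hold for every $u\in V$:

- $F_u\perp x\mid Z$ or $u\perp y\mid Z\cup\{x\}$;
- $u\perp x\mid Z$ or $F_u\perp y\mid Z\cup\{x\}$.

The constructed pairs have every separation of $\mathcal H$, and hence every diff-separation of the true pair. They also have the same covariances. So they are fully faithful. ∎

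## D Proof of Theorem 3

Fix an acyclic bow-free graph $\mathcal G'$. Given $\Sigma$, define the rows $b_v^\top$ of a matrix $B'$ in a topological order of $\mathcal G'$. The vector $b_v$ is supported on $\operatorname{Pa}_{\mathcal G'}(v)$ and solves the square linear system
$$(\mathbf e_u-b_u)^\top\Sigma\,(\mathbf e_v-b_v)=0,\qquad u\in\operatorname{Pa}_{\mathcal G'}(v). \tag{7}$$
Put $\Omega'=(I-B')\Sigma(I-B')^\top$.

At $\Sigma=I$, every system has the identity matrix and the zero solution. So $B'$ and $\Omega'$ are rational functions of $\Sigma$, and all systems are nonsingular near $I$. Every SCM on $\mathcal G'$ satisfies (7), because a vertex and its parent have uncorrelated noise. Whenever the systems are nonsingular, any SCM on $\mathcal G'$ with covariance $\Sigma$ therefore has the parameters $(B',\Omega')$.

Let $\theta$ denote the parameters of the true pattern. At the point $\theta_0$ with zero edge parameters and unit variances, $\Sigma^1=\Sigma^2=I$. For each of the finitely many pairs $(\mathcal G'^1,\mathcal G'^2)$ of acyclic bow-free graphs, (7) thus defines rational functions of $\theta$,
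$$\omega_y=\Omega'^2_{yy}-\Omega'^1_{yy},\qquad \delta_{yx}=B'^2_{yx}-B'^1_{yx}.$$
Discard all $\theta$ at which a system is singular, or at which one of these functions vanishes without vanishing identically. This is a null set.

Fix a remaining $\theta$ and an explanation in $\mathcal E_y$. For its graphs, $\omega_y\equiv0$.

Suppose that the noise variance of $y$ is a changed parameter of the true pattern. Perturb it at $\theta_0$ in environment 2 only. Both covariances stay diagonal, so $B'^e=0$ and $\Omega'^e=\Sigma^e$. Then $\omega_y\ne0$, a contradiction. Hence $\Omega^1_{yy}=\Omega^2_{yy}$.

Now let $x\to y\in\mathcal D$. By symmetry, assume that this edge is present in $\mathcal G^2$. Perturb $\theta_0$ by giving it a small coefficient $t\ne0$ in environment 2. Then $\Sigma^1=I$, and $\Sigma^2$ differs from $I$ only in
$$\Sigma^2_{xy}=\Sigma^2_{yx}=t,\qquad \Sigma^2_{yy}=1+t^2.$$

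The unique solution of (7) can be checked by substitution. If $\mathcal G'^2$ has a directed edge between $x$ and $y$, that edge carries the corresponding simple regression coefficient. All other coefficients are zero.

If $x\to y\notin\mathcal G'^2$, then row $y$ of $B'^2$ is zero, and $\omega_y=t^2\ne0$. This is impossible. So $x\to y\in\mathcal G'^2$ and $\delta_{yx}=t$. Hence $\delta_{yx}\not\equiv0$, and so $\delta_{yx}(\theta)\ne0$.

We have shown that $\mathcal E_y\neq\emptyset$ implies $\Omega^1_{yy}=\Omega^2_{yy}$, and that $\operatorname{Pa}_{\mathcal D}(y)\subseteq\operatorname{Pa}_{\mathcal D'}(y)$ for every explanation in $\mathcal E_y$. Conversely, if $\Omega^1_{yy}=\Omega^2_{yy}$, the true pair belongs to $\mathcal E_y$. This gives both assertions. ∎
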